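# Efficient estimation and distribution-free confidence regions for quantile regression of partial linear single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract** Quantile estimators of the partial linear single-index model (PLSIM) are known to be asymptotically normal under regularity conditions, but the resulting confidence regions have no guarantee when those conditions fail. We consider i.i.d. data with bounded covariates of fixed dimension, a compact parameter set, and an index function in a known Hölder ball of order $s$. Call a distribution regular if the parameter is identified with nonsingular information, the index function and design are smooth, and the error density is bounded and is positive and Lipschitz at the quantile. We give an estimator that attains the semiparametric efficiency bound at every regular distribution, without a model for heteroscedasticity. For $s>s^*=(3+\sqrt{41})/16\approx0.588$, we construct a region that has at least nominal coverage at every sample size and every distribution in the model. At every regular distribution it is asymptotically the efficient Wald ellipsoid. For $s<s^*$, no region with such coverage, at a level above one half, has diameter of order $n^{-1/2}$ at any regular distribution. The construction is theoretical: the region is the whole parameter set until $n$ is large. The case $s=s^*$ remains open.

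**Keywords** Single index · Partial linear · Quantile regression · Semiparametric efficiency · Distribution-free inference · Smoothness threshold

## 1 Introduction

The PLSIM (Carroll et al. 1997) combines a linear term with an unknown function of one linear combination of covariates. Its quantile version is

$$Y=g(X^T\theta)+Z^T\beta+\varepsilon,\tag{1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, and zero is a conditional $\tau$-quantile of $\varepsilon$ given $(X,Z)$.

Following work on single-index quantiles by Wu et al. (2010) and Kong and Xia (2012), Lv et al. (2014) introduced the minimizing average check loss estimator (MACLE) for (1). Their Theorem 1 gives its $\sqrt n$ asymptotic normality for twice differentiable $g$. Spline methods were developed by Ma and He (2016) for the single-index model and by Zhang et al. (2017) for (1). Efficient estimation was studied by Lee (2003) for partial linear quantiles, and by Ai and Chen (2003) and Chen and Pouzo (2009) for general conditional moment models. For (1), Luo et al. (to appear) obtain locally efficient estimators from a working error model. All these results are asymptotic and require a regular error distribution.

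A quantile restriction can also support inference with no such requirement. Sign tests give finite-sample regions for parametric quantile models (Chernozhukov et al. 2009) and bands for monotone median curves (Dümbgen and Johns 2004). Finite-sample coverage has been combined with asymptotically exact or efficient length for means and linear regression (Romano and Wolf 2000; Derumigny et al. 2025). Xu et al. (2026) combine an exact test with an efficient ellipsoid in a single-index model, using Gaussian predictors. We know of no such result for (1). The difficulty is that a small error in estimating $g$ can produce a large bias in a sign statistic when the error law is unrestricted.

This paper strengthens Theorem 1 of Lv et al. (2014) in three steps. We assume i.i.d. sampling, bounded covariates, a compact parameter set and a known Hölder ball of order $s$ for $g$.

1. At distributions satisfying conditions A.1–A.4 of Appendix A, we obtain asymptotic normality with the efficient covariance, without modelling the heteroscedasticity (Theorem 1).
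2. Our main result (Theorem 2) is that, for $s>s^*$, this efficiency is compatible with coverage at every $n$ over the entire model. For coverage, the errors may have atoms, lack moments and depend arbitrarily on the covariates, and the parameter need not be identified.
3. The exponent $s^*$ cannot be lowered (Theorem 3).

Several ingredients are borrowed. Spending a small part of the error probability on the nuisance parameter follows Berger and Boos (1994). We bound norms by U-statistics as in Robins and van der Vaart (2006), and take medians over blocks (Nemirovsky and Yudin 1983). Liu et al. (2020) use U-statistics to detect the bias of a semiparametric estimator, whereas we need to bound it from above. Testing on nested grids appears in Do Ba et al. (2011), and excluding distant parameters by a split-sample loss comparison in Takatsu and Kuchibhotla (2025). The lower bound uses the mixture method of Ingster and Suslina (2003) and Robins et al. (2009). What we add is a multiscale bound on the bias of the quantile score, valid for every error law, and a two-scale mixture that matches it.

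Section 2 presents the estimator and Sect. 3 the confidence region. The regularity conditions and proofs are in Appendices A and B.

## 2 Estimation methodology

Write $W=(X,Z)$ and $X=(X_1,X_2^T)^T$. We normalize $\theta=(1,\vartheta^T)^T$; the unit-norm index is a smooth function of $\vartheta$. The parameter $\gamma=(\vartheta^T,\beta^T)^T$ lies in a known closed cube $\Gamma\subset\mathbb R^d$, where $d=p-1+q\ge1$. Put

$$U_\gamma=X^T\theta,\qquad Q_{\gamma,g}=g(U_\gamma)+Z^T\beta,\qquad \psi(r)=\tau-1\{r\le0\},\qquad \rho_\tau(r)=r\psi(r).$$

Fix $\tau,\alpha\in(0,1)$, $s\in(0,1]$ and $L,M\ge1$. Let $\mathcal H_s$ be the set of $g:\mathbb R\to[-L,L]$ with $|g(u)-g(v)|\le L|u-v|^s$. Let $\mathcal P_s(\gamma)$ consist of **all** laws $P$ of $(W,Y)$ such that $|W|\le M$ and, for some $g\in\mathcal H_s$,

$$P(Y<Q_{\gamma,g}\mid W)\le\tau\le P(Y\le Q_{\gamma,g}\mid W)\quad\text{a.s.}\tag{2}$$

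We observe $n$ independent copies of $(W,Y)$.

A law $P_0\in\mathcal P_s(\gamma_0)$ with index function $g_0$ is *regular* if it satisfies A.1–A.4. For such a law write $U_0=U_{\gamma_0}$, $Q_0=Q_{\gamma_0,g_0}$ and $\varepsilon=Y-Q_0$. Let $f_0=f_0(W)$ be the conditional density of $\varepsilon$ at zero. Define $D=(g_0'(U_0)X_2^T,Z^T)^T$ and

$$\mu_0(U_0)=\frac{E(f_0^2D\mid U_0)}{E(f_0^2\mid U_0)},\qquad w_0=f_0\{D-\mu_0(U_0)\},\qquad \mathcal I=E(w_0w_0^T).$$

For a function $\phi$ of $W$, let $m_\phi(\cdot,\gamma)$ be the Lebesgue density of $A\mapsto E(\phi f_01\{U_\gamma\in A\})$.

Put $\ell=\log n$. Set aside three pilot samples of size $\lfloor n/\ell\rfloor$, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. The remaining $n_*\sim n$ observations form the main sample, with empirical mean $\mathbb P_*$. Divide $\Gamma$ into $n^{2d}$ equal closed cubes, and let $\Gamma_n$ be the set of their centres. A net always means a smallest internal net in the uniform norm, over the possible range of the argument.

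**Step 1.** Let $\mathcal G_n$ be an $n^{-2/5}$-net of the functions $g\in\mathcal H_s$ for which $g'$ is bounded by $\ell$ and is $\ell$-Lipschitz. Choose $(\tilde\gamma,\tilde g)$ to minimize $\mathbb P_1\rho_\tau(Y-Q_{\gamma,g})$ over $\Gamma_n\times\mathcal G_n$. Put $\tilde U=U_{\tilde\gamma}$, $\tilde Q=Q_{\tilde\gamma,\tilde g}$ and $\tilde D=(\tilde g'(\tilde U)X_2^T,Z^T)^T$.

**Step 2.** Let $\mathcal F_n$ be a $1/\ell$-net of the $\ell$-Lipschitz functions of $W$ with values in $[1/\ell,\ell]$. Choose $\tilde f$ to minimize $\mathbb P_2(\frac\ell2 1\{|Y-\tilde Q|\le1/\ell\}-\phi)^2$ over $\phi\in\mathcal F_n$.

**Step 3.** Divide $\mathbb R$ into bins of length $\zeta=n^{-1/4}$. For $u$ in the bin $J$, put

$$\tilde m_\phi(u)=(2\zeta^2)^{-1}\mathbb P_3\big(\phi\,1\{\tilde U\in J,\ |Y-\tilde Q|\le\zeta\}\big).$$

Let $\mathcal U$ be the set of $u$ such that $\tilde m_1\ge1/\ell$ throughout $[u-3/\ell,u+3/\ell]$. Let $\mathcal U^r$ be its open $r/\ell$-neighbourhood, and put $\kappa(u)=\{1-\ell\,\mathrm{dist}(u,\mathcal U)\}_+$. Define

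$$w=\tilde f\,\Big\{\tilde D-\frac{\tilde m_{\tilde f\tilde D}(\tilde U)}{\tilde m_{\tilde f}(\tilde U)}\Big\}\kappa(\tilde U),$$

with $w=0$ when $\kappa(\tilde U)=0$. The ratio is a weighted average of values of $\tilde D$, so $|w|\le\bar w:=2M\ell^2$ always.

**Step 4.** Put

$$R_\gamma=Y-Q_{\gamma,\tilde g},\qquad S(\gamma)=\mathbb P_*\{w\psi(R_\gamma)\},\qquad \Gamma_n'=\{\gamma\in\Gamma_n:|\gamma-\tilde\gamma|\le n^{-1/5}\}.$$

The estimator $\hat\gamma$ minimizes $|S(\gamma)|$ over $\Gamma_n'$.

Below, expectations and the $L_2$ norm $\|\cdot\|$ are taken with the pilot samples held fixed. We write $a\lesssim b$ for $a\le C\ell^Cb$.

**Lemma 1** *Let $P_0$ be regular. On events that depend only on the pilot samples and have probability tending to one, the following hold uniformly in $\gamma\in\Gamma_n'$.*

*(a) $|\tilde\gamma-\gamma_0|\lesssim n^{-2/5}$, and $\|Q_{\gamma,\tilde g}-Q_0\|+\|(\tilde g-g_0)(U_\gamma)\|\lesssim n^{-2/5}+|\gamma-\gamma_0|$.*

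*(b) For $u\in\mathcal U^2$, we have $m_1(u,\gamma)\ge1/(2\ell)$ and $|\tilde m_1(u)-m_1(u,\gamma)|\lesssim n^{-1/5}$. On $\{U_\gamma\in\mathcal U^2\}$, we have $|Q_{\gamma,\tilde g}-Q_0|\lesssim n^{-1/5}$.*

*(c) $|E(wf_0\mid U_\gamma)|\lesssim n^{-1/5}$ a.s., and $\|w-w_0\|=o(1)$.*

The proof is in Appendix B.

**Theorem 1** *At every regular $P_0$,*

$$\sqrt n(\hat\gamma-\gamma_0)=\sqrt n\,\mathcal I^{-1}\mathbb P_*\{w_0\psi(\varepsilon)\}+o_p(1)\xrightarrow{L}N(0,\Omega),\qquad \Omega=\tau(1-\tau)\mathcal I^{-1}.$$

*No Hájek-regular estimator has a smaller asymptotic covariance.*

*Remark 1* Suppose $f_0$ depends only on $U_0$, and put $D_c=D-E(D\mid U_0)$. In our parametrization, the covariance of Lv et al. (2014) is

$$\tau(1-\tau)\{E(f_0D_cD_c^T)\}^{-1}E(D_cD_c^T)\{E(f_0D_cD_c^T)\}^{-1},$$

while $\mathcal I=E(f_0^2D_cD_c^T)$. By the matrix Cauchy–Schwarz inequality, their covariance is at least $\Omega$. Equality holds only if $f_0D_c$ is a fixed linear transformation of $D_c$. Theorem 1 also allows $f_0$ to depend on all the covariates.

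## 3 Distribution-free confidence regions

Define

$$\varsigma(s)=\frac{2s}{4s+1}-\frac{1-s}{2s}=\frac{8s^2-3s-1}{2s(4s+1)}.$$

This function is increasing for $s>0$, and its zero is $s^*$. We describe the construction for $s^*<s\le3/5$. For larger $s$, run Sects. 2 and 3 with $(s,L)$ replaced by $(3/5,2L)$. This enlarges the model and preserves regularity. Put $\lambda=n^{\varsigma(s)/20}$ and $h_0=n^{-2s/(4s+1)}$. Then

$$\lambda\le n^{1/1000},\qquad n^{-6/17}\le h_0\le n^{-7/20},\qquad nh_0^{1+1/s}\ge n^{1/20}.\tag{3}$$

We test each point of $\Gamma_n$. The score $S(\gamma)$ is used only if the data confirm that its null bias is small. This confirmation rests on the following upper confidence bound.

Take a finite family of disjoint events $B$, a function $\phi$ of $(W,Y)$ with $|\phi|\le1$, weights $\omega_B>0$ and numbers $c_B$. Define

$$\mathcal N=\sum_B\omega_B\{E(\phi1_B)-c_B\}^2,\qquad \bar\omega=\max_B\omega_B.$$

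Let $G$ be the least odd integer above $\ell^2$. Form $G$ disjoint pairs of blocks from the main sample, each block of size $n_2=\lfloor n_*/(2G)\rfloor$. For a pair with empirical means $\mathbb P',\mathbb P''$, compute

$$\sum_B\omega_B\{\mathbb P'(\phi1_B)-c_B\}\{\mathbb P''(\phi1_B)-c_B\}\qquad\text{and}\qquad\sum_B\omega_B^2\,\mathbb P'(1_B)\,\mathbb P''(1_B).$$

Let $T$ and $T'$ be the medians of these two quantities over the pairs, and put

$$\hat{\mathcal N}=2T+24\sqrt{T'}/n_2+144\bar\omega/n_2^2.$$

For an empty family, set $\hat{\mathcal N}=0$.

Now fix $\gamma\in\Gamma_n'$ and write $U=U_\gamma$, $R=R_\gamma$ and $h=h_0+|\gamma-\tilde\gamma|$. Let $b_j=2^{-j}h$ for $0\le j\le j_*$, where $j_*$ is the first index with $b_j\le n^{-1/2}\lambda^{-4}$. Let $a_j$ be the largest integer power of two with $a_j^s\le b_j$.

Let $\mathcal V$ be the union of the half-open dyadic intervals of length $a_0$ that meet $\mathcal U^{3/2}$. Let $\mathcal J_j$ be its partition into dyadic intervals of length $a_j$. The family $\mathcal B_j$ consists of the rectangles

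$$B=J\times(kb_j,(k+1)b_j],\qquad J\in\mathcal J_j,\quad k\in\mathbb Z,\quad |k|b_j\le\sqrt h.$$

We identify $B$ with the event $\{(U,R)\in B\}$. Put

$$|B|=a_jb_j,\qquad v_B=h+|k|b_j,\qquad \sigma_j^2=h+n^{-1}(a_jb_jh)^{-1/2}.$$

We say that $\gamma$ *passes* if the following four checks succeed.

- **C1.** For every $J\in\mathcal J_0$ and every $t\in\{h,2h,4h,\dots\}$ with $t\le1/\ell$, the events $\{U\in J,\,0<R\le t\}$ and $\{U\in J,\,-t<R\le0\}$ both have frequency at least $2a_0t/\lambda$ in the main sample.
- **C2.** $\hat{\mathcal N}\le\lambda h^2$ for the events $\{U\in J\}$, $J\in\mathcal J_0$, with $\phi=\psi(R)$, $\omega_B=1/a_0$ and $c_B=0$.
- **C3.** For every $j\le j_*$ and every coordinate $w_i$ of $w$, $\hat{\mathcal N}\le\lambda\sigma_j^2$ for $\mathcal B_j$, with $\phi=w_i/\bar w$, $\omega_B=1/(|B|v_B)$ and $c_B=0$.
- **C4.** $\hat{\mathcal N}\le\lambda\sigma_{j_*}^2$ for $\mathcal B_{j_*}$, with $\phi=1$, $\omega_B=1/(|B|v_B)$ and $c_B=b_{j_*}\int_J\min(\tilde m_1,\ell)\,du$.

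Let $r_\alpha^2$ be the $(1-\alpha)$-quantile of $\chi^2_d$, and put

$$\hat\Sigma(\gamma)=\mathbb P_*\{ww^T\psi(R_\gamma)^2\}+\ell^{-1}\mathrm{Id},\qquad \eta(\gamma)=(n\lambda)^{-1/2}(h/h_0)^{3/2}.$$

A point $\gamma\in\Gamma_n'$ is rejected if it passes and

$$\sqrt{n_*}\,|\hat\Sigma(\gamma)^{-1/2}S(\gamma)|>r_\alpha+1/\ell+\sqrt{n_*\ell}\,\eta(\gamma).\tag{4}$$

A point $\gamma\in\Gamma_n\setminus\Gamma_n'$ is rejected if

$$\inf_{g\in\mathcal H_s}\mathbb P_*\{\rho_\tau(Y-Q_{\gamma,g})-\rho_\tau(Y-\tilde Q)\}>n^{-9/20}.\tag{5}$$

The region $C_n$ is the union of the cubes whose centres are not rejected. For $n<n_0$ we instead set $C_n=\Gamma$. The constant $n_0$ comes from the proof of Theorem 2(a) and depends only on the known quantities $(s,L,M,\Gamma,p,q,\tau,\alpha)$.

**Theorem 2** *Let $s^*<s\le1$.*

*(a) For every $n$,*

$$\inf_{\gamma\in\Gamma}\ \inf_{P\in\mathcal P_s(\gamma)}P^n(\gamma\in C_n)\ge1-\alpha.$$

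*(b) Let $P_0$ be regular, and put*

$$E_n(c)=\{\gamma:n(\gamma-\hat\gamma)^T\Omega^{-1}(\gamma-\hat\gamma)\le c\,r_\alpha^2\}.$$

*For every $\delta\in(0,1)$,*

$$P_0^n\{E_n(1-\delta)\subset C_n\subset E_n(1+\delta)\}\to1.$$

The next theorem shows that the restriction on $s$ is needed. It applies even when coverage is only asymptotic and is required only near one regular law.

**Theorem 3** *Let $0<s<s^*$. There is $\epsilon>0$, depending only on $s$, with the following property. Let $P_0$ be regular, and let $C_n$ be any regions such that*

$$\liminf_{n\to\infty}\ \inf_{\gamma,P}P^n(\gamma\in C_n)\ge1-\alpha,$$

*where the infimum is over $\gamma\in\Gamma$ and $P\in\mathcal P_s(\gamma)$ with $1/2\le dP/dP_0\le2$. Then, for every unit vector $\mathbf e$,*

$$\liminf_{n\to\infty}P_0^n\{\gamma_0\in C_n\ \text{and}\ \gamma_0+n^{-1/2+\epsilon}\mathbf e\in C_n\}\ge1-2\alpha.$$

*Remark 2* Both proofs turn on the same quantity. The data locate the quantile curve only up to the testing rate $h_0$. Within this strip, probability must be controlled at the vertical resolution $b\approx n^{-1/2}$, which corresponds to the horizontal resolution $b^{1/s}$. The deciding quantity is $h_0b^{1-1/s}=n^{-\varsigma(s)}$.

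*Remark 3* We have not optimized the constants or the computation. The number $n_0$ is very large, and we make no claim about practical performance. Coverage is over random covariates, not conditional on them.

## Appendix A

A law $P_0\in\mathcal P_s(\gamma_0)$ is regular if the following hold for some $K\ge1$, which need not be known.

**A.1** The point $\gamma_0$ is interior to $\Gamma$, $2g_0\in\mathcal H_s$, and $g_0'$ is bounded and Lipschitz.

**A.2** Given $W$, $\varepsilon$ has a distribution function $F(t\mid W)$ with density $f(t\mid W)\le K$. Moreover, $f_0=f(0\mid W)\ge1/K$ and $|f(t\mid W)-f_0|\le K|t|$.

**A.3** The support of $U_0$ is an interval $[u_-,u_+]$. For $|\gamma-\gamma_0|\le1/K$, $U_\gamma$ has a density bounded by $K$. For every 1-Lipschitz $\phi$ with $|\phi|\le1$, $m_\phi$ has a version that is $K$-Lipschitz on

$$\{(u,\gamma):|\gamma-\gamma_0|\le1/K,\ \ u_-+K|\gamma-\gamma_0|<u<u_+-K|\gamma-\gamma_0|\}.$$

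**A.4** If $Q_{\gamma,g}=Q_0$ a.s. for some $\gamma\in\Gamma$ and continuous $g$, then $\gamma=\gamma_0$. The matrix $\mathcal I$ is nonsingular.

*Remark 4* These conditions and those of Lv et al. (2014) are not nested. We restrict the error density given all covariates, but we allow the index density to approach zero. Suppose that $U_0$ has interval support and that $X_1$ has a bounded conditional density $\pi$ given $(X_2,Z)$. If $\pi f_0$ is uniformly Lipschitz in $x_1\in\mathbb R$, then A.3 follows by substituting $x_1=u-X_2^T\vartheta$. The other covariates may be discrete, and $f_0$ may depend on them in any measurable way.

We use two facts from van der Vaart and Wellner (1996, Theorems 2.7.1 and 2.5.6).

- A Hölder ball of order $r$ and radius $A$ on a bounded convex subset of $\mathbb R^k$ has uniform-norm entropy at most $C(A/\delta)^{k/r}$ at scale $\delta$.
- A uniformly bounded class with uniform-norm entropy $O(\delta^{-r})$, $r<2$, is Donsker.

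Inequalities below are asserted for large $n$. In Lemma 4 and the proof of Theorem 2(a), the constants $c,C$ and the meaning of "large" depend only on the known quantities. Elsewhere they may depend on $P_0$.

At a regular law, A.1 gives, uniformly in $g$ and $W$,

$$Q_{\gamma,g}-Q_0=(g-g_0)(U_\gamma)+D^T(\gamma-\gamma_0)+O(|\gamma-\gamma_0|^2).\tag{6}$$

**Lemma 2** *At a regular law, uniformly over $\gamma\in\Gamma$ and $g\in\mathcal H_s$,*

$$E\{\rho_\tau(Y-Q_{\gamma,g})-\rho_\tau(\varepsilon)\}\asymp\|Q_{\gamma,g}-Q_0\|^2\ge c|\gamma-\gamma_0|^2.$$

*Proof* The expectation equals $E\int_0^{Q_{\gamma,g}-Q_0}\{F(t\mid W)-\tau\}dt$. The first relation follows from A.2, because $Q_{\gamma,g}-Q_0$ is uniformly bounded.

Suppose the second fails. Then $\|Q_{\gamma_k,g_k}-Q_0\|/|\gamma_k-\gamma_0|\to0$ along some sequence. The Arzelà–Ascoli theorem and A.4 give $\gamma_k\to\gamma_0$. Along a subsequence, $(\gamma_k-\gamma_0)/|\gamma_k-\gamma_0|$ tends to a unit vector $\mathbf e$.

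By (6), the $L_2$ distance from $\phi=\mathbf e^TD$ to the functions of $U_{\gamma_k}$ tends to zero. The best such approximation in $L_2(f_0dP_0)$ is $(m_\phi/m_1)(U_{\gamma_k},\gamma_k)$. It is bounded, and by A.3 it converges a.s. to $(m_\phi/m_1)(U_0,\gamma_0)$. Thus $\phi$ is a function of $U_0$. This gives $\mathbf e^Tw_0=0$, contradicting A.4. □

**Lemma 3** *Put $H^2=\sum_B\omega_B^2P(B)^2$. Under any law, with probability at least $1-2e^{-G/8}$,*

$$\mathcal N\le\hat{\mathcal N}\le3\mathcal N+CH/n_2+C\bar\omega/n_2^2.$$

*Proof* The events are disjoint, so the covariance matrix of $(\sqrt{\omega_B}\phi1_B)_B$ is at most $\mathrm{diag}\{\omega_BP(B)\}$. Its Frobenius and operator norms are therefore at most $H$. The first statistic from one pair of blocks has mean $\mathcal N$ and variance at most $2\mathcal NH/n_2+H^2/n_2^2$. By Chebyshev's inequality, with probability at least $3/4$ it differs from $\mathcal N$ by at most

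$$2(2\mathcal NH/n_2)^{1/2}+2H/n_2\le\mathcal N/2+6H/n_2.$$

By Hoeffding's inequality, the median $T$ satisfies the same bound with probability at least $1-e^{-G/8}$.

Apply this with $(\phi,c_B,\omega_B)$ replaced by $(1,0,\omega_B^2)$. Since $\sum\omega_B^4P(B)^2\le\bar\omega^2H^2$, we obtain

$$|T'-H^2|\le H^2/2+6\bar\omega H/n_2\le3H^2/4+36\bar\omega^2/n_2^2.$$

Hence $H\le2\sqrt{T'}+12\bar\omega/n_2$, and $\mathcal N\le2T+12H/n_2\le\hat{\mathcal N}$. The upper bound follows from the other sides of the same two inequalities. □

The *population checks* are C1–C4 with two changes. Each $\hat{\mathcal N}$ is replaced by $\mathcal N$, and C1 requires the probabilities to be at least $a_0t/\lambda$. The next lemma is the key step. It holds for all values of the pilot samples.

**Lemma 4** *Let $P\in\mathcal P_s(\gamma^\circ)$, where $\gamma^\circ$ lies in the cube with centre $\gamma\in\Gamma_n'$. If the population checks hold at $\gamma$, then $|E\{w\psi(R_\gamma)\}|\le\eta(\gamma)$.*

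*Proof* By construction, $w=0$ unless $U\in\mathcal V$. The set $\mathcal V$ has length at most $C$, and each of its points lies in a subinterval of $\mathcal V$ of length $1/\ell$.

Let $g$ satisfy (2) for $\gamma^\circ$, and put $\Delta=g-\tilde g$. This function has supremum norm and Hölder constant at most $2L$. The variable $Q^R=Q_{\gamma^\circ,g}-Q_{\gamma,\tilde g}$ is a conditional $\tau$-quantile of $R$, and

$$|Q^R-\Delta(U)|\le Cn^{-2s}\le b_{j_*}.$$

*Locating the curve.* For $J\in\mathcal J_0$, put $\delta_J=\sup_J|\Delta|$. The oscillation of $\Delta$ on $J$ is at most $2Lh$. Suppose $\delta_J\ge4(2L+1)h$. Then on $\{U\in J\}$, $Q^R$ has constant sign and $|Q^R|\ge3\delta_J/4$.

Take the largest $t$ in C1 with $t\le\delta_J/2$. It satisfies $t\ge c\delta_J/\ell$. If $Q^R>0$, then $P(R\le t\mid W)\le\tau$ on $\{U\in J\}$, so

$$E\{\psi(R)1\{U\in J\}\}\ge P(U\in J,\ 0<R\le t)\ge a_0t/\lambda.$$

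If $Q^R<0$, then $P(R\le-t\mid W)\ge\tau$, and the same expectation is at most $-a_0t/\lambda$. Summing squares and using C2 gives

$$\int_{\mathcal V}\Delta^2\le\sum_Ja_0\delta_J^2\le Ch^2+C\ell^2\lambda^3h^2\le\lambda^4h^2.\tag{7}$$

It follows that

$$\sup_{\mathcal V}|\Delta|\le\sqrt h/2.\tag{8}$$

Otherwise $|\Delta|\ge\sqrt h/4$ on a subinterval of $\mathcal V$ of length $ch^{1/(2s)}$, and (7) would give $h^{1-1/(2s)}\ge c\lambda^{-4}$. This contradicts $1-1/(2s)>1/7$, $h\le2n^{-1/5}$ and (3).

*Decomposing the bias.* On each $J\in\mathcal J_j$, let $\Delta_j$ be the value of $\Delta$ at the left endpoint, rounded down to a multiple of $b_j$. Put $\Delta_{-1}=0$. Then $|\Delta_j-\Delta|\le(2L+1)b_j$ for $j\ge0$. On $\{U\in\mathcal V\}$,

$$\psi(R)=\tau-1\{R\le\Delta_{j_*}(U)\}+\sum_{j=0}^{j_*}\big[1\{R\le\Delta_j(U)\}-1\{R\le\Delta_{j-1}(U)\}\big].\tag{9}$$

The partitions are nested. So the $j$th bracket is a signed sum of indicators of distinct rectangles, which form a family $\mathcal A_j$. By (8), $\mathcal A_j\subset\mathcal B_j$. For $B\in\mathcal A_j$ and any $u$ in its base, $v_B\le C(h+|\Delta(u)|)$. Thus

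$$\sum_{B\in\mathcal A_j}|B|v_B\le C\int_{\mathcal V}|\Delta_j-\Delta_{j-1}|(h+|\Delta|)\le C\lambda^4b_jh.\tag{10}$$

The last step uses (7), together with $|\Delta_j-\Delta_{j-1}|\le Cb_j$ for $j\ge1$ and $|\Delta_0|\le C(h+|\Delta|)$. The Cauchy–Schwarz inequality and C3 now give

$$\sum_{B\in\mathcal A_j}|E(w_i1_B)|\le C\bar w\lambda^{5/2}(b_jh)^{1/2}\sigma_j.\tag{11}$$

Put $\bar\eta=n^{-1/2}\lambda^{-4}(h/h_0)^{3/2}$. Since $1/s-1\le1$,

$$h_0b_{j_*}^{1-1/s}\le Cn^{-\varsigma(s)}\lambda^4=C\lambda^{-16}.$$

Also $h_0^{3/2}\le n^{-21/40}\le n^{-1/2}\lambda^{-4}$. Therefore, for every $j$,

$$(b_jh)^{1/2}\sigma_j\le h^{3/2}+Cn^{-1/2}\big(hb_{j_*}^{1-1/s}\big)^{1/4}\le C\bar\eta.\tag{12}$$

*The finest layer.* Because $Q^R$ is a conditional quantile, whether or not there are atoms,

$$|\tau-P\{R\le\Delta_{j_*}(U)\mid W\}|\le P\{|R-\Delta_{j_*}(U)|\le(2L+2)b_{j_*}\mid W\}$$

on $\{U\in\mathcal V\}$. The event on the right, intersected with $\{U\in\mathcal V\}$, is covered by a family $\mathcal A\subset\mathcal B_{j_*}$ with at most $C$ rectangles over each base. This family satisfies the bound (10) with $j=j_*$. By C4, the Cauchy–Schwarz inequality and (12),

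$$\sum_{B\in\mathcal A}P(B)\le\sum_{B\in\mathcal A}c_B+C\lambda^{5/2}\bar\eta\le C\ell b_{j_*}+C\lambda^{5/2}\bar\eta.$$

Finally, $b_{j_*}\le\bar\eta$ and $j_*\le C\ell$. Multiplying (9) by $w$ and combining the bounds gives

$$|E\{w\psi(R)\}|\le C\ell^3\lambda^{5/2}\bar\eta\le\eta(\gamma).\qquad\square$$

**Lemma 5** *At a regular law, uniformly over $\gamma\in\Gamma_n'$,*

$$S(\gamma)=\mathbb P_*\{w_0\psi(\varepsilon)\}-\mathcal I(\gamma-\gamma_0)+o_p(n^{-1/2}+|\gamma-\gamma_0|),$$

*and $\hat\Sigma(\gamma)=\tau(1-\tau)\mathcal I+o_p(1)$.*

*Proof* Work on the events of Lemma 1. The vector $w\{\psi(R_\gamma)-\psi(\varepsilon)\}$ is bounded by $\bar w$ and has second moment $\lesssim n^{-1/5}$. By Bernstein's inequality and a union bound over $\Gamma_n'$, its sample mean differs from its expectation by $\lesssim n^{-3/5}$, with probability tending to one. By A.2, this expectation is

$$-E\{wf_0(Q_{\gamma,\tilde g}-Q_0)\}+O(\bar w\|Q_{\gamma,\tilde g}-Q_0\|^2).$$

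Insert (6). Lemma 1 gives

$$|E\{wf_0(\tilde g-g_0)(U_\gamma)\}|\lesssim n^{-1/5}(n^{-2/5}+|\gamma-\gamma_0|).$$

The quadratic remainders are $\lesssim n^{-4/5}+|\gamma-\gamma_0|^2$. Moreover, $E(wf_0D^T)\to E(w_0f_0D^T)=\mathcal I$, because $E(w_0f_0\mid U_0)=0$. The term $\mathbb P_*\{(w-w_0)\psi(\varepsilon)\}$ is centred and has variance $o(1/n)$. This proves the expansion.

The claim about $\hat\Sigma$ follows from Hoeffding's inequality, a union bound, Lemma 1, and

$$E\{\psi(R_\gamma)^2\mid W\}=\tau(1-\tau)+O(|Q_{\gamma,\tilde g}-Q_0|).\qquad\square$$

**Lemma 6** *At a regular law, with probability tending to one, every $\gamma\in\Gamma_n'$ passes.*

*Proof* Work on the events of Lemma 1, and note that $\mathcal V\subset\mathcal U^2$.

On $\{U\in\mathcal V\}$, the conditional density of $R$ is at least $f_0/2$ throughout $[-1/\ell,1/\ell]$. Each event in C1 therefore has probability at least $a_0t/(4\ell)$. By (3) and the Chernoff bound, it fails its check with probability at most $\exp(-cn^{1/20}/\ell)$.

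For C2, the Cauchy–Schwarz inequality gives $\mathcal N\le C\|Q_{\gamma,\tilde g}-Q_0\|^2\lesssim h^2$. Also $H^2+\bar\omega\le C/a_0$, and

$$n^{-1}a_0^{-1/2}\le Cn^{-1}h^{-1/(2s)}\le Ch^2,$$

because $h\ge h_0$. Lemma 3 gives $\hat{\mathcal N}\lesssim h^2$.

For C3 and C4, let $p_\gamma$ be the density of $U$. The measure $B\mapsto E(\phi1_B)$ has density

$$p_\gamma(u)\,E\{\phi\,f(t+Q_{\gamma,\tilde g}-Q_0\mid W)\mid U=u\}.$$

For $u\in\mathcal V$ and $|t|\le2\sqrt h$, this differs from $m_\phi(u,\gamma)$ by $\lesssim\sqrt h$. Here we used A.2, Lemma 1(b) and $n^{-1/5}\le\sqrt h$. Lemma 1(b, c) then gives $|E(\phi1_B)-c_B|\lesssim|B|\sqrt h$ in both checks. Hence

$$\mathcal N\lesssim h\sum_B|B|/v_B\lesssim h.$$

Since $P(B)\le C|B|$, we also have

$$H^2\le C\sum_Bv_B^{-2}\le\frac C{a_jb_jh},\qquad \bar\omega=\frac1{a_jb_jh}\le n^2.$$

The last inequality follows from (3), $b_j\ge n^{-1/2}\lambda^{-4}/2$ and $1+1/s<2.71$. Lemma 3 gives $\hat{\mathcal N}\lesssim\sigma_j^2$.

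The factor $\lambda$ eventually exceeds every power of $\ell$. There are polynomially many checks, and each fails with probability smaller than any power of $1/n$. □

*Proof of Theorem 1* Put $\gamma^\dagger=\gamma_0+\mathcal I^{-1}\mathbb P_*\{w_0\psi(\varepsilon)\}$. With probability tending to one, its nearest grid point lies in $\Gamma_n'$. By Lemma 5, the score at that point is $o_p(n^{-1/2})$, and hence so is $S(\hat\gamma)$. A second application of Lemma 5 gives $\hat\gamma=\gamma^\dagger+o_p(n^{-1/2})$. The central limit theorem gives the normal limit.

For the bound, put $V=F(\varepsilon\mid W)$, which is uniform given $W$, and

$$\Lambda(v)=\frac{1\{v>\tau\}}{1-\tau}-\frac{1\{v\le\tau\}}\tau.$$

Then

$$\int_0^1\Lambda=0,\qquad \int_0^v\Lambda=-1+O(|v-\tau|).\tag{13}$$

Let $\mu:\mathbb R\to\mathbb R^d$ be bounded and Lipschitz. For small $t\in\mathbb R^d$, the function $g_0-t^T\mu$ belongs to $\mathcal H_s$. Choose $c_t(W)$ so that the law with density $1+c_t\Lambda(V)$ relative to $P_0$ has conditional quantile $Q_{\gamma_0+t,\,g_0-t^T\mu}$. By (6) and (13), uniformly in $W$,

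$$c_t=f_0t^T\{D-\mu(U_0)\}+O(|t|^2).$$

This submodel is differentiable in quadratic mean. Its information is

$$E[f_0^2\{D-\mu(U_0)\}\{D-\mu(U_0)\}^T]/\{\tau(1-\tau)\},$$

which tends to $\Omega^{-1}$ as $\mu\to\mu_0$ in $L_2$. By the convolution theorem (van der Vaart 1998, Theorem 8.8), the asymptotic covariance of a Hájek-regular estimator is at least the inverse information of each submodel. It is therefore at least $\Omega$. □

*Proof of Theorem 2* (a) Fix $P\in\mathcal P_s(\gamma^\circ)$, and let $\gamma$ be the centre of a cube containing $\gamma^\circ$. Condition on the pilot samples. It suffices to show that $\gamma$ is rejected with probability at most $\alpha$.

Suppose first that $\gamma\notin\Gamma_n'$. For the true $g$, the loss difference in (5) is bounded by $C$. Its mean is at most $Cn^{-2s}$, since a conditional quantile minimizes the check risk. By Hoeffding's inequality, the rejection probability is at most $\exp(-cn^{1/10})$.

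Now let $\gamma\in\Gamma_n'$. If some population check fails, then Lemma 3, or the Chernoff bound with (3), shows that $\gamma$ passes with probability at most

$$2e^{-G/8}+\exp(-cn^{1/20}/\lambda)\le1/n.$$

Otherwise, Lemma 4 shows that $\nu=E\{w\psi(R_\gamma)\}$ satisfies $|\hat\Sigma^{-1/2}\nu|\le\sqrt\ell\,\eta(\gamma)$. Put

$$\Sigma_1=\mathrm{Cov}\{w\psi(R_\gamma)\}+(2\ell)^{-1}\mathrm{Id}.$$

By Hoeffding's inequality, $\hat\Sigma\ge\Sigma_1$ except with probability $1/n$. Outside this exception, (4) implies

$$|\sqrt{n_*}\,\Sigma_1^{-1/2}\{S(\gamma)-\nu\}|>r_\alpha+1/\ell.\tag{14}$$

The vector in (14) is a normalized sum of centred i.i.d. vectors. They are bounded by $C\ell^{5/2}$ and have covariance at most $\mathrm{Id}$. Take a smooth function between the indicators of $\{|x|>r_\alpha+1/\ell\}$ and $\{|x|>r_\alpha+1/(2\ell)\}$, with third derivatives $O(\ell^3)$. Replacing the summands one at a time by Gaussian vectors (Lindeberg's method) bounds the probability of (14) by

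$$P\{\chi_d>r_\alpha+1/(2\ell)\}+C\ell^{11}n^{-1/2}\le\alpha-c/\ell+C\ell^{11}n^{-1/2}.$$

In every case the rejection probability is at most $\alpha$ once $n\ge n_0$, where $n_0$ depends only on the known quantities. For $n<n_0$ the claim is immediate.

(b) By Lemmas 1 and 2, the expectation of the loss difference in (5) is at least $cn^{-2/5}$, uniformly over $\gamma\in\Gamma_n\setminus\Gamma_n'$ and $g\in\mathcal H_s$. The class

$$\{\rho_\tau(Y-Q_{\gamma,g})-\rho_\tau(\varepsilon):\gamma\in\Gamma,\ g\in\mathcal H_s\}$$

is bounded and has entropy $O(\delta^{-1/s})$, with $1/s<2$. Its empirical fluctuations are therefore $O_p(n^{-1/2})$. So all these points are rejected with probability tending to one.

By Lemma 6, with probability tending to one, rejection within $\Gamma_n'$ is decided by (4) alone. We claim that, uniformly on $\Gamma_n'$,

$$\sqrt\ell\,\eta(\gamma)=o_p(n^{-1/2}+|\gamma-\gamma_0|).$$

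If $|\gamma-\tilde\gamma|\le h_0$, this follows from $\eta\le3(n\lambda)^{-1/2}$. Otherwise Lemma 1(a) gives $h\le4|\gamma-\gamma_0|$, and (3) gives

$$\eta/h\le2n^{-1/2+9/17-1/10}=o(1/\ell).$$

This proves the claim. Lemma 5 and Theorem 1 also give, uniformly on $\Gamma_n'$,

$$\sqrt{n_*}\,|\hat\Sigma^{-1/2}S(\gamma)|=\{1+o_p(1)\}\sqrt n\,|\Omega^{-1/2}(\gamma-\hat\gamma)|+o_p(1).$$

Both inclusions follow, since the cubes have diameter $O(n^{-2})$. □

*Proof of Theorem 3* The scales are defined afresh in this proof. Choose $s_1$ with $\max(s,1/2)<s_1<s^*$, and put $\epsilon=-\varsigma(s_1)/10$, which lies in $(0,1/60)$. Set

$$\delta=n^{-1/2+\epsilon},\qquad b=\ell\delta,\qquad h=n^{-2s_1/(4s_1+1)-\epsilon},\qquad \varrho=n^{-3\epsilon}.$$

Choose powers of two $a_0\asymp(\ell h)^{1/s_1}/\varrho$ and $a_1\asymp(\ell b)^{1/s_1}/\varrho$. Then $h^2\le\delta\le b\le h$ and $a_1\le a_0\le h$. Furthermore,

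$$n\varrho b^2\to0,\qquad n^2a_0h^4\lesssim n^{-\epsilon},\qquad n^2a_1b^3/h\lesssim n^{\varsigma(s_1)+9\epsilon}=n^{-\epsilon}.\tag{15}$$

Put $\gamma_1=\gamma_0+\delta\mathbf e$, $U=U_{\gamma_1}$ and $r=Q_{\gamma_1,g_0}-Q_0$, so that $|r|\le C\delta$. We construct a mixture of laws in $\mathcal P_s(\gamma_1)$ that cannot be distinguished from $P_0$.

*The random index function.* Cover the range of $U$ by coarse dyadic intervals $J$ of length $a_0$, and split these into fine intervals $I$ of length $a_1$. To each interval attach a continuous trapezoid $\varphi$. It vanishes outside the interval, equals one on its central fraction $1-2\varrho$, and is linear on the two remaining pieces.

Take independent $\omega_J$ uniform on $[-h,h]$ and independent random signs $\xi_I$. Put

$$\Delta_0=\sum_J\omega_J\varphi_J,\qquad \Delta=\Delta_0+b\sum_I\xi_I\varphi_I.$$

The supremum norm and $s_1$-Hölder constant of $\Delta$ are $O(1/\ell)$. Hence $g_0+\Delta\in\mathcal H_s$ by A.1.

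Let $\mathcal E$ be the event that $U$ lies in the central parts of both its coarse and its fine interval. Then $P_0(\mathcal E^c)\le C\varrho$.

*The perturbed laws.* Use $V$ and $\Lambda$ from the proof of Theorem 1, and put

$$F_1(v)=v+f_0\Delta_0(U)\int_0^v\Lambda.$$

By A.2 and (13), for $|t|\le Ch$,

$$F_1\{F(t\mid W)\}=\tau+f_0\{t-\Delta_0(U)\}+O(h^2).\tag{16}$$

On $\mathcal E$, define $v_\pm=F(r+\Delta_0(U)\pm b\mid W)$ and $e_\pm=F_1(v_\pm)-\tau$. Then

$$v_+-v_-\asymp b,\qquad |e_\pm|\le Cb,\qquad |e_++e_-|\le C\delta.$$

Let $\Psi$ interpolate linearly the values $0,e_-,-e_+,0$ at the points $0,v_-,v_+,1$. Off $\mathcal E$, set $\Psi=0$. The function $\Psi$ depends on $W$ and on the $\omega_J$ of its coarse interval, but not on the signs. It satisfies $|\Psi'|\le C/\ell$ on $[v_-,v_+]$ and $|\Psi'|\le Cb$ elsewhere.

Let $\bar P_{\omega,\xi}$ have density $1+x$ relative to $P_0$, where

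$$x=f_0\Delta_0(U)\Lambda(V)+\xi_I\Psi'(V)\qquad\text{for }U\in I.$$

Under this law, the conditional distribution function of $V$ is $F_1+\xi_I\Psi$. On $\mathcal E$ it equals $\tau$ at $v_+$ if $\xi_I=1$, and at $v_-$ if $\xi_I=-1$. So the conditional probability of $\{Y\le Q_{\gamma_1,g_0+\Delta}\}$ is exactly $\tau$ on $\mathcal E$.

Off $\mathcal E$, that probability is $\tau+O(b)$ by (16). By (13), we can make it exactly $\tau$ by adding to the density a term $c(W)\Lambda(V)1_{\mathcal E^c}$ with $|c(W)|\le Cb$. This gives a law $P_{\omega,\xi}\in\mathcal P_s(\gamma_1)$ whose density relative to $P_0$ tends to one uniformly.

The squared Hellinger distance between $P_{\omega,\xi}$ and $\bar P_{\omega,\xi}$ is at most $C\varrho b^2$. By (15), their $n$-fold products are at total variation distance $o(1)$, uniformly in $(\omega,\xi)$.

*The mixture.* Let $x,x'$ correspond to independent draws of $(\omega,\xi)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(P_0)$. The chi-square divergence of the mixture of the $\bar P_{\omega,\xi}^n$ from $P_0^n$ satisfies

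$$1+\chi^2=E(1+\langle x,x'\rangle)^n\le E\exp(n\langle x,x'\rangle).$$

We can write

$$\langle x,x'\rangle=\sum_J\Big\{\omega_J\omega_J'A_J+\sum_{I\subset J}(\xi_IB_I+\xi_I'B_I'+\xi_I\xi_I'\Theta_I)\Big\}.$$

Here $A_J$ is nonrandom, and $B_I,B_I',\Theta_I$ depend only on $(\omega_J,\omega_J')$. We have $\int|\Psi'|\le Cb$. Also, the intervals $[v_-,v_+]$ of the two draws overlap only if $|\omega_J-\omega_J'|\le2b$. Writing $\iota_J$ for the indicator of this last event, we obtain

$$|A_J|\le Ca_0,\qquad |B_I|+|B_I'|\le Ca_1hb,\qquad |\Theta_I|\le Ca_1(b^2+b\,\iota_J).$$

For independent signs, Hölder's inequality gives

$$E\exp(t_1\xi+t_2\xi'+t_3\xi\xi')\le\exp\{\tfrac32(t_1^2+t_2^2+t_3^2)\}.$$

After averaging over the signs, the factor belonging to $J$ is therefore at most

$$\exp\{n\omega_J\omega_J'A_J+y(h^2+\iota_J)\},\qquad y=Cn^2a_0a_1b^2.$$

Since $a_0h\le b$, (15) gives $y\to0$. The variable $\omega_J\omega_J'$ is symmetric and bounded by $h^2$. Moreover, $E\iota_J\le2b/h$ and $h^2\le b/h$. By the Cauchy–Schwarz inequality, the expectation of this factor is at most $\exp(Cn^2a_0^2h^4+Cyb/h)$.

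Multiplying over the $O(1/a_0)$ independent coarse intervals and using (15),

$$1+\chi^2\le\exp(Cn^2a_0h^4+Cn^2a_1b^3/h)\to1.$$

The mixture of the $P_{\omega,\xi}^n$ is thus at total variation distance $o(1)$ from $P_0^n$. Each of its components covers $\gamma_1$ with probability at least $1-\alpha-o(1)$, uniformly, and so $P_0^n$ does too. Since $P_0^n$ also covers $\gamma_0$ with probability at least $1-\alpha-o(1)$, the theorem follows. □

## Appendix B

*Proof of Lemma 1* The probabilistic bounds below hold simultaneously with probability tending to one.

(a) The entropy bound gives $\log|\Gamma_n\times\mathcal G_n|\lesssim n^{1/5}$. Each loss difference $\rho_\tau(Y-Q_{\gamma,g})-\rho_\tau(\varepsilon)$ is bounded. By Lemma 2, its variance is at most a constant times its mean. Bernstein's inequality and a union bound show that every empirical mean differs from its expectation by at most half that expectation plus a term $\lesssim n^{-4/5}$.

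Some candidate is uniformly within $Cn^{-2/5}$ of $Q_0$. Lemma 2 therefore gives

$$\|\tilde Q-Q_0\|+|\tilde\gamma-\gamma_0|\lesssim n^{-2/5}.$$

Put $e=\tilde g-g_0$. By (6), $\|e(\tilde U)\|\lesssim n^{-2/5}$. Since $e$ is $C\ell$-Lipschitz, (a) follows, and so does $\|e(U_0)\|\lesssim n^{-2/5}$.

(b) Let $\phi$ be $1$, $\tilde f$ or a coordinate of $\tilde f\tilde D$. Its supremum norm and Lipschitz constant are $\lesssim1$. By A.2,

$$(2\zeta)^{-1}P_0(|Y-\tilde Q|\le\zeta\mid W)=f_0+O(\zeta+|\tilde Q-Q_0|).$$

On a bin $J$, the expectation of $\tilde m_\phi$ over the third pilot sample therefore differs from $\zeta^{-1}\int_Jm_\phi(v,\tilde\gamma)dv$ by

$$\lesssim\zeta+\zeta^{-1/2}\|\tilde Q-Q_0\|\lesssim\zeta.$$

Its variance is $\lesssim(n\zeta^2)^{-1}=\zeta^2$. Bernstein's inequality gives

$$\max_J\ \sup_{u\in J}\Big|\tilde m_\phi(u)-\zeta^{-1}\int_Jm_\phi(v,\tilde\gamma)\,dv\Big|\lesssim\zeta.\tag{17}$$

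Every point of $\mathcal U^3$ lies in a bin containing an observed $\tilde U$, and so is within $o(1/\ell)$ of $[u_-,u_+]$. Hence $\mathcal U^{5/2}$ lies inside that interval, at distance at least $1/(4\ell)$ from its ends. By A.3 and (17), for $u\in\mathcal U^{5/2}$ and $|\gamma-\gamma_0|\le2n^{-1/5}$,

$$|\tilde m_\phi(u)-m_\phi(u,\gamma)|\lesssim n^{-1/5},\qquad m_1(u,\gamma)\ge\frac1{2\ell},\qquad m_{\tilde f}(u,\gamma)\ge\frac1{2\ell^2}.\tag{18}$$

In particular, the density of $U_0$ is at least $1/(2K\ell)$ on $\mathcal U^{5/2}$, so $\int_{\mathcal U^{5/2}}e^2\lesssim n^{-4/5}$. Averaging $e$ over $[u,u+n^{-1/5}]$ and using its Lipschitz bound gives $\sup_{\mathcal U^2}|e|\lesssim n^{-1/5}$. With (6), this proves (b).

Since $e'$ is $C\ell$-Lipschitz, a difference quotient with step $n^{-1/10}$ also gives

$$\sup_{\mathcal U^1}|e'|\lesssim n^{-1/10}.\tag{19}$$

(c) For $\gamma\in\Gamma_n'\cup\{\gamma_0\}$, define

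$$w^{(\gamma)}=\tilde f\,\Big\{\tilde D-\frac{m_{\tilde f\tilde D}(U_\gamma,\gamma)}{m_{\tilde f}(U_\gamma,\gamma)}\Big\}\kappa(U_\gamma).$$

By the definition of $m_\phi$, $E(w^{(\gamma)}f_0\mid U_\gamma)=0$. The function $\kappa$ is $\ell$-Lipschitz, and $|U_\gamma-\tilde U|\le Mn^{-1/5}$. Hence (18) and A.3 give $|w-w^{(\gamma)}|\lesssim n^{-1/5}$. This proves the first claim.

Next, the conditional mean $\bar f$ of the response in Step 2 satisfies $\|\bar f-f_0\|\le C(1/\ell+\|\tilde Q-Q_0\|)$. The squared losses are at most $\ell^2$, and $\log|\mathcal F_n|\lesssim1$. Hoeffding's inequality gives

$$\|\tilde f-\bar f\|^2\le\min_{\phi\in\mathcal F_n}\|\phi-\bar f\|^2+o(1).$$

Lipschitz functions with values in $[1/K,K]$ approximate $f_0$ in $L_2$. Therefore $\|\tilde f-f_0\|\to0$.

By (19), replacing $\tilde D$ by $D$ in $w^{(\gamma_0)}$ changes it by $o(1)$ uniformly. Thus $w$ is uniformly within $o(1)$ of

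$$\tilde f\,\Big\{D-\frac{E(f_0\tilde fD\mid U_0)}{E(f_0\tilde f\mid U_0)}\Big\}\kappa(U_0).$$

The ratio is bounded by $\sup|D|$. It converges in probability to $\mu_0(U_0)$, because $\tilde f\to f_0$ in $L_2$ and $E(f_0^2\mid U_0)\ge K^{-2}$. By (17) and A.3, every $u\in(u_-,u_+)$ with $m_1(u,\gamma_0)>0$ eventually belongs to $\mathcal U$. Hence $\kappa(U_0)\to1$ in probability, and $\|w-w_0\|\to0$. □

## References

Ai, C., Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica*, *71*, 1795–1843.

Berger, R. L., Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, *89*, 1012–1016.

Carroll, R. J., Fan, J., Gijbels, I., Wand, M. P. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, *92*, 477–489.

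Chen, X., Pouzo, D. (2009). Efficient estimation of semiparametric conditional moment models with possibly nonsmooth residuals. *Journal of Econometrics*, *152*, 46–60.

Chernozhukov, V., Hansen, C., Jansson, M. (2009). Finite sample inference for quantile regression models. *Journal of Econometrics*, *152*, 93–103.

Derumigny, A., Girard, L., Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

Do Ba, K., Nguyen, H. L., Nguyen, H. N., Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, *48*, 428–442.

Dümbgen, L., Johns, R. B. (2004). Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics*, *13*, 519–533.

Ingster, Y. I., Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

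Kong, E., Xia, Y. (2012). A single-index quantile regression model and its estimation. *Econometric Theory*, *28*, 730–768.

Lee, S. (2003). Efficient semiparametric estimation of a partially linear quantile regression model. *Econometric Theory*, *19*, 1–31.

Liu, L., Mukherjee, R., Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science*, *35*, 518–539.

Luo, R., Baek, S., Ma, Y. (to appear). Locally efficient estimators for partially linear single index quantile regression. *Statistica Sinica*. doi:10.5705/ss.202025.0456.

Lv, Y., Zhang, R., Zhao, W., Liu, J. (2014). Quantile regression and variable selection of partial linear single-index model. *Annals of the Institute of Statistical Mathematics*. doi:10.1007/s10463-014-0457-x.

Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, *44*, 1234–1268.

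Nemirovsky, A. S., Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, *3*, 1305–1321.

Robins, J., van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *The Annals of Statistics*, *34*, 229–253.

Romano, J. P., Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *The Annals of Statistics*, *28*, 756–778.

Takatsu, K., Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wu, T., Yu, K., Yu, Y. (2010). Single-index quantile regression. *Journal of Multivariate Analysis*, *101*, 1607–1621.

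Xu, J., Jia, Y., Chen, Y., Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Zhang, Y., Lian, H., Yu, Y. (2017). Estimation and variable selection for quantile partially linear single-index models. *Journal of Multivariate Analysis*, *162*, 215–234.
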